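# Sturmian Order in a Selective Algorithm for Generalized Multiple-set Split Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each step, the viscosity algorithm of Thuy and Nghia treats only the most violated constraint. We ask in which order the constraints are treated. We keep the two step-size parameters constant and let the viscosity parameters decrease to zero with $\beta=\limsup(\alpha_{n+1}^{-1}-\alpha_n^{-1})<\infty$. For two constraints, suppose that the limit point does not solve the variational inequality over each constraint separately. Then every limit of shifts of the selection sequence is within one letter of a fixed proportion on every window, and it is Sturmian if that proportion is irrational. This holds for arbitrary closed convex sets in Hilbert spaces, even without Lagrange multipliers. In the excluded case, every binary sequence can occur. For any number of constraints, we bound the deviation from proportionality independently of the window length, provided that the multiplier of least norm exists, is unique and is nonzero, and that $\beta<6(1-\tau)$, where $\tau$ is the contraction coefficient. The constant $6$ cannot be increased. An application to discrete optimal control is given.

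2020 *Mathematics Subject Classification.* 47J25, 90C25, 37B10, 68R15.

*Key words and phrases.* split feasibility problems, selective technique, Sturmian words, herding, discrete optimal control problems.

## 1. Introduction

Consider real Hilbert spaces $\mathcal H_1,\mathcal H_2^1,\dots,\mathcal H_2^N$, closed convex sets $\mathcal C_i\subset\mathcal H_1$ and $\mathcal Q_j^k\subset\mathcal H_2^j$, and bounded linear operators $\mathcal A_j\colon\mathcal H_1\to\mathcal H_2^j$. The generalized multiple-set split feasibility problem asks for a point of

$$\text{(GSFP)}\qquad \Omega:=\Big(\bigcap_{i=1}^M\mathcal C_i\Big)\cap\Big(\bigcap_{j=1}^N\bigcap_{k=1}^L\mathcal A_j^{-1}\mathcal Q_j^k\Big).$$

We list its $m=M+NL$ constraints as $\mathcal B_ix\in\mathcal D_i$, $i=1,\dots,m$. The split feasibility problem (SFP) is the case $m=2$, with $(\mathcal B_1,\mathcal D_1)=(I,\mathcal C)$ and $(\mathcal B_2,\mathcal D_2)=(\mathcal A,\mathcal Q)$, where $\mathcal Q\subset\mathcal H_2$. If $\Omega\neq\emptyset$ and $\mathcal F$ is a contraction with coefficient $\tau$, exactly one $x^*\in\Omega$ satisfies

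$$\text{(VIP)}\qquad \langle\mathcal Fx^*-x^*,x-x^*\rangle\le0,\quad\forall\,x\in\Omega .$$

Thuy and Nghia [11] gave an algorithm that converges strongly to $x^*$. At step $n$ it selects the index $i_n$ of a most violated constraint. Its self-adaptive step size involves a relaxation parameter $\rho_n$ and a safeguard $a_n$ that is bounded away from zero. The sequence $i_0i_1i_2\dots$ is produced by the algorithm, and the convergence proof says nothing about it. We ask which patterns persist in this sequence.

**Related results.** (a) Long-run averages of subgradient methods are well studied. They recover dual solutions (see Larsson et al. [8]). Bolte et al. [3] showed in $\mathbb R^d$ that the subgradients used near a limit point cancel on average, which constrains the proportion of time spent on each piece of the objective. Chou et al. [5] showed that the firing rates of a spiking network approximate least-$\ell_1$ solutions of linear systems. Such averages do not describe the order of the selections within a window of fixed length.

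(b) The order is better understood for greedy recursions with a fixed finite set of increments, known as error diffusion (Adler et al. [1]) or herding (Welling [12]). See Harks [7] for recent quantitative bounds. With two increments these recursions generate Sturmian words [1, 13]. In the algorithm of [11], however, the directions range over the normals of arbitrary convex sets, and the step lengths depend on the residual.

We prove that the algorithm nevertheless becomes a recursion of type (b) in the limit. Throughout, $\rho_n=\rho$ and $a_n=a$ are constant, and

$$\text{(C)}\qquad 1>\alpha_0\ge\alpha_1\ge\dots>0,\qquad\alpha_n\to0,\qquad\beta:=\limsup_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)<\infty .$$

From $n=1$ on, all the parameter choices tested for this algorithm in [11] are of this kind. Our main results are as follows.

- For (SFP), suppose that $x^*$ does not solve (VIP) both over $\mathcal C$ alone and over $\mathcal A^{-1}\mathcal Q$ alone. Then every limit of shifts of $\{i_n\}$ has a slope $p$ such that any $T$ consecutive letters include $pT$ ones, up to an error of at most $1$ (Theorem 3.6). No smoothness, constraint qualification or multiplier is needed. Without the hypothesis, every binary sequence occurs (Example 5.1).
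- For (GSFP), suppose that $\mathcal Fx^*\ne x^*$, that exactly one Lagrange multiplier $y$ minimizes $\sum_i\|y_i\|$, and that $\beta<6(1-\tau)$. Then in all sufficiently late windows of any given length, the numbers of selections are proportional to the $\|y_i\|$, up to an error independent of the length (Theorem 3.8). This can fail for every $\beta>6(1-\tau)$ (Example 5.2).

The safeguard makes the step comparable to the cube of the residual, so the relevant distance functions are almost affine on the scale of one step. The main difficulty is to exclude drift on short windows, because convergence of the iterates excludes it only on windows of length about $1/\alpha_n$. We pass from long windows to short ones by a dyadic comparison with gradient flows.

Section 2 contains notation and two lemmas, and Section 3 proves the main results. Section 4 describes the persistent patterns. Section 5 shows that the hypotheses are needed, and Section 6 treats the control problem of [11].

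## 2. Preliminaries

Put
$$r_i(x)=\mathcal B_ix-P_{\mathcal D_i}\mathcal B_ix,\qquad d_i(x)=\|r_i(x)\|,\qquad \Xi(x)=\max_i d_i(x),\qquad b=\max_i\|\mathcal B_i\|.$$
Let $e_i(x)=r_i(x)/d_i(x)$, with $e_i(x)=0$ if $d_i(x)=0$, and let $\nu_i(x)=\mathcal B_i^*e_i(x)$. The functions $d_i$ and $\Xi$ are convex and $b$-Lipschitz, and $\nu_i(x)\in\partial d_i(x)$. Since $r_i$ is $b$-Lipschitz,
$$\|\nu_i(x')-\nu_i(x)\|\le2b^2\|x'-x\|/d_i(x)\quad\text{if }d_i(x)>0.\tag{2.1}$$

Write $\mathrm N_{\mathcal D}(x)$ for the normal cone, and set
$$G=\mathcal F-I,\qquad g=G(x^*),\qquad\mathcal K_i=\mathrm N_{\mathcal D_i}(\mathcal B_ix^*).$$
We have $\langle e_i(x),z-P_{\mathcal D_i}\mathcal B_ix\rangle\le0$ for $z\in\mathcal D_i$. Hence
$$x^n\to x^*\ \Longrightarrow\ \text{every weak cluster point of }\{e_i(x^n)\}\text{ lies in }\mathcal K_i.\tag{2.2}$$
The subdifferential rules for distances, linear compositions and finite maxima [2] give
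$$\partial\Xi(x^*)=\Big\{\sum_i\mathcal B_i^*y_i\ \Big|\ y_i\in\mathcal K_i,\ \sum_i\|y_i\|\le1\Big\}.\tag{2.3}$$

A *multiplier* is a tuple $y\in\prod_i\mathcal K_i$ with $\sum_i\mathcal B_i^*y_i=g$. If multipliers exist, they form a closed convex set, on which $\sum_i\|y_i\|$ attains its minimum $\Lambda$. We call the minimizers *least multipliers*.

For a finite word $\mathsf w$, let $|\mathsf w|$ be its length and $|\mathsf w|_i$ the number of occurrences of the letter $i$. A *factor* is a block of consecutive letters. A finite word is *recurrent* if it occurs infinitely often as a factor of $i_0i_1\dots$. A two-sided sequence $\omega=(\omega_t)_{t\in\mathbb Z}$ is a *limit word* if, along some sequence of indices $n\to\infty$, we have $i_{n+t}=\omega_t$ eventually for each fixed $t$. By a diagonal argument, the recurrent words are exactly the factors of limit words. For each $T$, the word $i_n\dots i_{n+T-1}$ is recurrent for all large $n$.

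Let $p\in(0,1)$ be irrational. A sequence over $\{1,2\}$ is *Sturmian of slope $p$* if each factor of length $T$ contains $\lfloor pT\rfloor$ or $\lceil pT\rceil$ ones. Such a sequence has exactly $T+1$ factors of length $T$, and its set of factors depends only on $p$ [9, Chapter 2].

In the next two lemmas, $\Psi\colon\mathcal H_1\to\mathbb R$ is continuous and convex. Its Moreau envelope is $\Psi^\lambda(x)=\min_z\{\Psi(z)+\|x-z\|^2/(2\lambda)\}$. The use of this envelope as a Lyapunov function comes from Davis and Drusvyatskiy [6].

**Lemma 2.1.** *If $\lambda>0$, $\zeta\in\partial\Psi(x)$ and $x'=x-\zeta+\epsilon$, then*
$$\Psi^\lambda(x')\le\Psi^\lambda(x)+\tfrac14\|\epsilon\|^2+\|x'-x\|^2/(2\lambda).$$

*Proof.* Let $z$ attain $\Psi^\lambda(x)$, so that $v=(x-z)/\lambda\in\partial\Psi(z)$. Monotonicity gives $\langle\zeta,v\rangle\ge\|v\|^2$, and so $\langle v,x'-x\rangle\le\|v\|\|\epsilon\|-\|v\|^2\le\|\epsilon\|^2/4$. Now use $z$ in the minimum defining $\Psi^\lambda(x')$. □

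**Lemma 2.2.** *Let $x^{k+1}=x^k-\zeta^k+\epsilon^k$ for $0\le k<3T$, where $\zeta^k\in\partial\Psi(x^k)$, $\|\zeta^k\|\le\sigma$ and $\|\epsilon^k\|\le\eta$. Then, with an absolute constant $C_0$,*
$$\frac{\|x^{3T}-x^{2T}\|}{T}\le\frac{\|x^{2T}-x^0\|}{2T}+C_0\Big(\frac\sigma{\sqrt T}+\eta\Big).$$

*Proof.* By [4, Chapter III], there is a Lipschitz curve $u$ with $u(0)=x^0$, $-\dot u\in\partial\Psi(u)$ and $\frac d{dt}\Psi(u)=-\|\dot u\|^2$ almost everywhere. Its speed is nonincreasing and at most $\|\zeta^0\|$. With $z=u(2T)$, the subgradient inequality gives
$$\frac d{dt}\Big[\tfrac12\|u-z\|^2+t\big(\Psi(u)-\Psi(z)\big)\Big]\le-t\|\dot u\|^2 .$$
Integrating over $[0,2T]$ shows that the speed after time $2T$ is at most $\|z-x^0\|/(2T)$. Thus $u$ satisfies the asserted inequality without the error term.

Let $\bar x$ interpolate $\{x^k\}$ linearly, and let $D=\max_{[0,3T]}\|\bar x-u\|$. For almost all $t\in(k,k+1)$, monotonicity gives
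$$\tfrac12\tfrac d{dt}\|\bar x-u\|^2\le\langle-\dot u-\zeta^k,\bar x-x^k\rangle+\eta D\le2\sigma(\sigma+\eta)+\eta D .$$
Hence $D\le6T\eta+\sqrt{12T}\,(\sigma+\eta)$, and the result follows. □

## 3. Algorithm and order of selection

The following conditions are in force in Sections 3 and 4.

**Assumption 3.1.**

(A1) *The sets $\mathcal D_i$ are closed and convex, the operators $\mathcal B_i$ are bounded and linear, and $\Omega\ne\emptyset$.*

(A2) *$\mathcal F\colon\mathcal H_1\to\mathcal H_1$ is a contraction with coefficient $\tau\in[0,1)$, and $g\neq0$.*

(A3) *$0<\rho<1$, $a>0$, and $\{\alpha_n\}$ satisfies* (C).

**Algorithm 3.2** (Thuy and Nghia [11]).

Step 0. Take $x^0\in\mathcal H_1$ and $n=0$.

Step 1. Choose $i_n$ with $d_{i_n}(x^n)=\Xi_n:=\Xi(x^n)$, breaking ties arbitrarily. Put $\nu^n=\nu_{i_n}(x^n)$.

Step 2. Put $u^n=x^n-\gamma_n\Xi_n\nu^n$, where $\gamma_n=\rho\,\Xi_n^2/(\Xi_n^2\|\nu^n\|^2+a)$.

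Step 3. Put $x^{n+1}=\alpha_n\mathcal Fx^n+(1-\alpha_n)u^n$, increase $n$, and return to Step 1.

Condition (C) implies $\sum\alpha_n=\infty$. Hence $x^n\to x^*$, and so $\Xi_n\to0$, by [11, Theorem 3.5], whose proof does not depend on the rule for ties. With $\kappa=\rho/a$ and $s_n=(1-\alpha_n)\gamma_n\Xi_n$, the iteration reads
$$x^{n+1}=x^n-s_n\nu^n+\alpha_nG(x^n),\qquad0\le\kappa\Xi_n^3-s_n\le C(\alpha_n+\Xi_n^2)\Xi_n^3 .\tag{3.1}$$
Here and below, $C$ and $c$ are positive constants that depend only on the data and the run. For $\Phi=\kappa\Xi^4/4$ we have $\kappa\Xi_n^3\nu^n\in\partial\Phi(x^n)$.

Fix $\beta_0\ge1$ with $\alpha_{k+1}^{-1}-\alpha_k^{-1}\le\beta_0$ for all $k$, and let $W_n=\lfloor1/(2\beta_0\alpha_n)\rfloor$. Then $W_n\le n/2+C$, and for large $n$,
$$\tfrac23\alpha_n\le\alpha_k\le2\alpha_n,\qquad|\alpha_k-\alpha_n|\le2\beta_0\alpha_n^2|k-n|\qquad\text{if }|k-n|\le W_n.\tag{3.2}$$

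We start with two rough estimates.

**Proposition 3.3.** *For large $n$ we have $\Xi_n\le C\alpha_n^{1/4}$, and $\|x^k-x^n\|^2\le C\alpha_n|k-n|$ whenever $|k-n|\le W_n$.*

*Proof.* Since $\langle\nu^k,x^k-x^*\rangle\ge\Xi_k$ and $x^k\to x^*$, (3.1) gives
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\kappa\Xi_k^4+o(\alpha_k).$$
Therefore $\theta_n:=\sum_{k=n-W_n}^n\Xi_k^4\to0$. Fix a large $n$ and write $\alpha=\alpha_n$. Some $k_0\in[n-W_n,n]$ has $\Xi_{k_0}^4\le\alpha$. Let $X=\max_{k_0\le k\le n}\Xi_k$. We may assume that $0<X\le1$.

Apply Lemma 2.1 with $\Psi=\Phi$ and $\lambda=X^{-2}$ at each step from $k_0$ on. By (3.1), the perturbation has norm at most $C(\alpha+\Xi_k^5)$, and the step has norm at most $C(\alpha+\Xi_k^3)$. Summing gives
$$\Phi^\lambda(x^k)\le C\alpha+C\theta_nX^4,\qquad k_0\le k\le n.$$
Choose $k$ with $\Xi_k=X$. Every $z$ satisfies $\Xi(z)\ge X/2$ or $\|z-x^k\|\ge X/(2b)$, so $\Phi^\lambda(x^k)\ge cX^4$. As $\theta_n\to0$, we obtain $X^4\le C\alpha$.

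For $l\le k$ in $[n-W_n,n+W_n]$ we have $\langle\nu^k,x^k-x^l\rangle\ge-\Xi_l$. Thus
$$\|x^{k+1}-x^l\|^2-\|x^k-x^l\|^2\le2s_k\Xi_l+C\alpha+Cs_k^2\le C\alpha .$$
Summation proves the second assertion. □

The next proposition excludes drift on windows of fixed length.

**Proposition 3.4.** *We have $\liminf s_n/\alpha_n>0$. Moreover, for every integer $T\ge1$,*
$$\limsup_{n\to\infty}\frac{\|x^{n+T}-x^n\|}{s_n}\le C\sqrt T,\tag{3.3}$$
*where $C$ does not depend on $T$.*

*Proof.* Fix $T$ and $0<\theta<1/(8\beta_0)$. For large $n$, write $\alpha=\alpha_n$ and $\Delta=(s_n+\alpha)^{1/3}$. Let $T_j=2^jT$, and let $j^*$ be the largest $j$ with $T_j\le\theta/\alpha$. Define
$$n_0=n,\qquad n_{j+1}=n_j-T_{j+1},\qquad V_j=\|x^{n_j+T_j}-x^{n_j}\|/T_j .$$
Since $T_{j^*}>\theta/(2\alpha)$, $n_{j^*}\ge n-W_n$ and the iterates converge, we have $V_{j^*}=o(\alpha)$.

For $j<j^*$, we apply Lemma 2.2 to $x^{n_{j+1}},\dots,x^{n_j+T_j}$ with
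$$\Psi=\Phi-\alpha\langle G(x^n),\cdot\rangle,\qquad\zeta^k=\kappa\Xi_k^3\nu^k-\alpha G(x^n),$$
$$\epsilon^k=(\kappa\Xi_k^3-s_k)\nu^k+\alpha_kG(x^k)-\alpha G(x^n).$$
The indices involved satisfy $|k-n|\le4T_j\le W_n$. By (3.1), (3.2) and Proposition 3.3, we may take
$$\eta_j=C\alpha\big(\alpha^{1/4}+\sqrt{\alpha T_j}\big),\qquad\sigma_j=C\alpha^{3/4}.$$

On short windows $\sigma_j$ can be improved. We have $|\Xi_{k+1}-\Xi_k|\le C(\Xi_k+\Delta)^3$, and $\Xi_k+\Delta$ is small. Hence $(\Xi_k+\Delta)^{-2}$ changes by at most $C$ per step. Since $\Xi_n\le C\Delta$, it follows that $\Xi_k\le C\Delta$ for $|k-n|\le c\Delta^{-2}$. We may therefore take $\sigma_j=C\Delta^3$ when $4T_j\le c\Delta^{-2}$.

Summing the inequalities $V_j\le V_{j+1}+C_0(\sigma_j/\sqrt{T_j}+\eta_j)$ gives
$$V_0\le o(\alpha)+\frac{C\Delta^3}{\sqrt T}+C\alpha^{3/4}\Delta+C\alpha^{5/4}\log\frac1\alpha+C\alpha\sqrt\theta .$$
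Here $\alpha\le\Delta^3$ and $\alpha^{3/4}\Delta\le\alpha^{1/12}\Delta^3$. Letting $n\to\infty$ and then $\theta\to0$ proves (3.3) with $s_n+\alpha_n$ in the denominator.

Suppose that $s_n/\alpha_n\to0$ along a subsequence. Along it, $\Xi_{n+t}=\Xi_n+O(\alpha_n)=o(\alpha_n^{1/3})$ for each fixed $t\ge0$. Hence $(x^{n+T}-x^n)/\alpha_n\to Tg$, and so $T\|g\|\le C\sqrt T$ for all $T$. This contradicts $g\ne0$. Both assertions follow. □

Consequently $\Xi_n>0$ for large $n$, and
$$\|x^{n+1}-x^n\|\le Cs_n=o(\Xi_n),\qquad s_{n+1}/s_n\to1,\qquad q^n:=(\alpha_n/s_n)\,g\ \text{ is bounded}.\tag{3.4}$$
We can now show that every limit word obeys a herding recursion.

**Proposition 3.5.** *Let $\omega$ be a limit word, and let $J$ be the set of its letters. There are vectors $v_1,\dots,v_m$ in a Euclidean space such that, along a subsequence defining $\omega$,*
$$\langle v_i,v_j\rangle=\lim\langle\nu_i(x^n)-q^n,\nu_j(x^n)-q^n\rangle .$$
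*There are also real numbers $\xi_i(t)$, for $i\in J$ and $t\in\mathbb Z$, with*
$$\xi_{\omega_t}(t)=\max_{i\in J}\xi_i(t),\qquad\xi_i(t+1)=\xi_i(t)-\langle v_i,v_{\omega_t}\rangle .\tag{3.5}$$
*Every factor $\mathsf w$ of $\omega$ satisfies*
$$\Big\|\sum_i|\mathsf w|_i\,v_i\Big\|\le C\sqrt{|\mathsf w|},\tag{3.6}$$
*where $C$ does not depend on $\omega$.*

*Proof.* Work along a subsequence defining $\omega$. The Gram matrices are bounded and positive semidefinite, so after refining the subsequence we obtain the vectors $v_i$.

By (3.4), $x^{n+t}-x^n=O(s_n)$ for each fixed $t$. Each $i\in J$ is selected at some fixed offset from $n$, so $d_i(x^n)=\Xi_n+O(s_n)$. Refine again so that $(d_i(x^n)-\Xi_n)/s_n$ converges for $i\in J$. By (2.1), $\nu_i(x^{n+t})-\nu_i(x^n)\to0$ for $i\in J$. The subgradient inequalities at $x^n$ and $x^{n+t}$, together with (3.1), now give
$$d_i(x^{n+t})=d_i(x^n)+\langle\nu_i(x^n),x^{n+t}-x^n\rangle+o(s_n),$$
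$$x^{n+t+1}-x^{n+t}=-s_n\big(\nu_{\omega_t}(x^n)-q^n\big)+o(s_n).$$
Hence the limits
$$\xi_i(t)=\lim\frac{d_i(x^{n+t})-\Xi_n-\langle q^n,x^{n+t}-x^n\rangle}{s_n}$$
exist and obey the recursion in (3.5). The subtracted terms do not depend on $i$, so Step 1 gives the maximum property. Finally, (3.6) follows from (3.3). □

For (SFP) we shall use the condition
$$\text{(ND)}\qquad g\notin\mathrm N_{\mathcal C}(x^*)\cap\mathrm N_{\mathcal A^{-1}\mathcal Q}(x^*).$$
It fails only if each of the two constraints can be deleted without changing $x^*$.

**Theorem 3.6.** *Consider* (SFP) *under Assumption* 3.1 *and* (ND). *For every limit word $\omega$ there is $p\in[0,1]$ such that*
$$\big|\,|\mathsf w|_1-p|\mathsf w|\,\big|\le1\quad\text{for all factors }\mathsf w\text{ of }\omega.\tag{3.7}$$
*In particular, $\omega$ is Sturmian if $p$ is irrational. If $\dim\mathcal H_2<\infty$, then $p=\|y_1\|$ for some solution of the Fritz John system*
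$$y_0\ge0,\quad y_1\in\mathcal K_1,\quad y_2\in\mathcal K_2,\quad y_1+\mathcal A^*y_2=y_0g,\quad\|y_1\|+\|y_2\|=1.\tag{3.8}$$

*Proof.* Let $p$ be a cluster value of the proportion of ones in $\omega_0\dots\omega_{T-1}$ as $T\to\infty$. By (3.6), $pv_1+(1-p)v_2=0$. In other words, along the subsequence of Proposition 3.5,
$$p\,e_1(x^n)+(1-p)\mathcal A^*e_2(x^n)-q^n\to0.\tag{3.9}$$
If $\omega$ is constant, (3.7) is trivial. So let $J=\{1,2\}$, and put $v=v_1-v_2$. Then $v_1=(1-p)v$ and $v_2=-pv$.

Suppose that $v=0$. Then $\nu_i(x^n)-q^n\to0$ for $i=1,2$. Since $\|\nu_1(x^n)\|=1$ and $q^n$ is a positive multiple of $g$, both $\nu_i(x^n)$ tend to $g/\|g\|$. Passing to the limit in
$$\langle\nu_i(x^n),x-x^n\rangle\le0,\qquad x\in\mathcal B_i^{-1}\mathcal D_i,$$
contradicts (ND). Hence $v\ne0$, and (3.6) becomes
$$\big|\,|\mathsf w|_1-p|\mathsf w|\,\big|\le C\|v\|^{-1}\sqrt{|\mathsf w|}.\tag{3.10}$$

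Put $\chi_t=(\xi_1(t)-\xi_2(t))/\|v\|^2$. By (3.5),
$$\begin{cases}\chi_t\ge0\ \text{ and }\ \chi_{t+1}=\chi_t+p-1&\text{if }\omega_t=1,\\ \chi_t\le0\ \text{ and }\ \chi_{t+1}=\chi_t+p&\text{if }\omega_t=2.\end{cases}$$
Suppose that $\chi_t>p$ for some $t$. Then $\omega_{t-1}=1$ and $\chi_{t-1}\ge\chi_t>p$. By induction all letters before $t$ are ones, so $p=1$ by (3.10). But then $\chi$ is nondecreasing, and all later letters are ones too, contrary to $J=\{1,2\}$. Symmetrically, $\chi_t<p-1$ is impossible. Thus $\chi_t\in[p-1,p]$ for all $t$. For $\mathsf w=\omega_t\dots\omega_{t+T-1}$ we have $|\mathsf w|_1-pT=\chi_t-\chi_{t+T}$, which proves (3.7).

Finally, let $\dim\mathcal H_2<\infty$, with $\omega$ constant or not. We may assume that $\alpha_n/s_n\to y_0$ and $(1-p)e_2(x^n)\to y_2$. By (3.9), $p\,e_1(x^n)$ converges strongly to some $y_1$. For $i\in J$, the vectors $e_i(x^n)$ are eventually unit vectors, and a letter outside $J$ has weight zero. Hence $\|y_1\|=p$ and $\|y_2\|=1-p$, and (2.2) gives (3.8). □

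For more constraints we need to identify the vectors $v_i$.

**Proposition 3.7.** *Suppose that a multiplier exists and that $\beta<6(1-\tau)$. Then $q^n\to g/\Lambda$. If $y$ is a least multiplier and $y_i\ne0$, then $e_i(x^n)\to y_i/\|y_i\|$.*

*Proof.* Let $y$ be a least multiplier. Since $\langle y_i,P_{\mathcal D_i}\mathcal B_ix-\mathcal B_ix^*\rangle\le0$,
$$U(x):=\Lambda\Xi(x)-\langle g,x-x^*\rangle\ge\sum_i\big(\|y_i\|\Xi(x)-\langle y_i,r_i(x)\rangle\big),\tag{3.11}$$
and every summand is nonnegative. Define $\delta_k>0$ by $\kappa\delta_k^3=\Lambda\alpha_k$, and let
$$\begin{aligned}H_k&:=\Phi-\alpha_k\langle g,\cdot-x^*\rangle+\tfrac34\kappa\delta_k^4\\&\phantom{:}=\tfrac\kappa4(\Xi-\delta_k)^2(\Xi^2+2\delta_k\Xi+3\delta_k^2)+\alpha_kU .\end{aligned}\tag{3.12}$$
This function is convex and nonnegative, and $\Xi^4\le C(H_k+\delta_k^4)$.

(i) We first prove that
$$\|x^n-x^*\|^2=o(\delta_n),\qquad\sum_{k=n-W_n}^nH_k(x^k)=o(\delta_n).\tag{3.13}$$
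Fix $\eta\in(0,\Lambda)$. By (2.3) and the minimality of $\Lambda$, we have $g/(\Lambda-\eta)\notin\partial\Xi(x^*)$. So some $\bar x$ satisfies $\langle g,\bar x-x^*\rangle>(\Lambda-\eta)\Xi(\bar x)$, and $\Xi(\bar x)>0$ by (3.11). Put
$$z^k=x^*+\frac{\delta_k}{\Xi(\bar x)}(\bar x-x^*),\qquad R_k=\|x^k-z^k\|^2 .$$
For large $k$, convexity gives $\Xi(z^k)\le\delta_k$, and hence $\langle\nu^k,x^k-z^k\rangle\ge\Xi_k-\delta_k$. Also, $-G$ is $(1-\tau)$-strongly monotone, $G(z^k)-g=O(\delta_k)$ and $R_k\to0$. Therefore
$$\langle G(x^k),x^k-z^k\rangle\le-(1-\tau)R_k+\Lambda(\Xi_k-\delta_k)-U(x^k)+\eta\delta_k+o(\delta_k).$$
Using (3.1) and $\|z^{k+1}-z^k\|=O(\alpha_k\delta_k)$, we obtain
$$\begin{aligned}R_{k+1}\le{}&\big(1-2(1-\tau)\alpha_k\big)R_k-2\big[\kappa(\Xi_k^3-\delta_k^3)(\Xi_k-\delta_k)+\alpha_kU(x^k)\big]\\&+2\eta\alpha_k\delta_k+o(\Xi_k^4+\delta_k^4).\end{aligned}$$
The square bracket is at least $H_k(x^k)$, and the last term is $o(H_k(x^k)+\alpha_k\delta_k)$. Thus, for large $k$,
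$$R_{k+1}\le\big(1-2(1-\tau)\alpha_k\big)R_k-H_k(x^k)+3\eta\alpha_k\delta_k.\tag{3.14}$$

By (C), $\delta_k/\delta_{k+1}\le1+(\beta/3+o(1))\alpha_k$. The hypothesis on $\beta$ allows us to fix $0<\mu<2(1-\tau)-\beta/3$. Then, for large $k$,
$$R_{k+1}/\delta_{k+1}\le(1-\mu\alpha_k)R_k/\delta_k+4\eta\alpha_k .$$
Since $\sum\alpha_k=\infty$, this gives $\limsup R_k/\delta_k\le4\eta/\mu$. Summing (3.14) now bounds the sum in (3.13) by $C\eta\delta_n$ for large $n$, with $C$ independent of $\eta$. As $\|z^k-x^*\|=O(\delta_k)$ and $\eta$ is arbitrary, (3.13) follows.

(ii) We pass from sums to single iterates. Write $\alpha=\alpha_n$, $\delta=\delta_n$ and $\lambda=\delta^{-2}$. Fix $\theta\in(0,1)$, and let $k$ range over $[n-\theta W_n,n]$. By (3.13),
$$\max_k\Xi_k^2=o(\delta),\qquad\sum_k\Xi_k^4=O(\delta),\qquad H_{k_0}(x^{k_0})=o(\delta^4)$$
for some $k_0$ in this range. Write $x^{k+1}=x^k-\zeta^k+\epsilon^k$, where
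$$\zeta^k=\kappa\Xi_k^3\nu^k-\alpha_kg\in\partial H_k(x^k),\qquad\epsilon^k=\alpha_k(G(x^k)-g)+(\kappa\Xi_k^3-s_k)\nu^k .$$
Then
$$\sum_k\|\epsilon^k\|^2\le C\sum_k\big(\alpha^2\|x^k-x^*\|^2+\Xi_k^{10}\big)=o(\delta^4),$$
$$\frac1\lambda\sum_k\|x^{k+1}-x^k\|^2\le C\delta^2\sum_k(\alpha^2+\Xi_k^6)=o(\delta^4).$$
Moreover, $H_{k+1}-H_k\le(\alpha_k-\alpha_{k+1})\Lambda\Xi\le C\alpha\delta^3\Xi$. Hence
$$H_{k+1}\le(1+C\alpha)H_k+C\alpha\delta^4$$
everywhere, and the same inequality holds for the envelopes. Combining it with Lemma 2.1 over the at most $\theta/\alpha$ steps from $k_0$ to $n$ gives $H_n^\lambda(x^n)\le C\theta\delta^4+o(\delta^4)$. Since $\theta$ is arbitrary, $H_n^\lambda(x^n)=o(\delta^4)$.

The point $z$ attaining $H_n^\lambda(x^n)$ therefore satisfies $\|z-x^n\|=o(\delta)$ and $H_n(z)=o(\delta^4)$. By (3.12) and the Lipschitz continuity of $\Xi$ and $U$,
$$\Xi_n/\delta_n\to1,\qquad U(x^n)=o(\Xi_n).$$
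The first relation gives $s_n/\alpha_n\to\Lambda$. If $y_i\neq0$, the second relation and (3.11) give $\langle y_i/\|y_i\|,r_i(x^n)/\Xi_n\rangle\to1$. Since $\|r_i(x^n)\|\le\Xi_n$, it follows that $r_i(x^n)/\Xi_n\to y_i/\|y_i\|$, and $e_i(x^n)$ has the same limit. □

**Theorem 3.8.** *Consider* (GSFP) *under Assumption* 3.1. *Suppose that $\beta<6(1-\tau)$ and that there is exactly one least multiplier $y$. Put $p_i=\|y_i\|/\Lambda$. Then there is $K<\infty$ such that*
$$\big|\,|\mathsf w|_i-p_i|\mathsf w|\,\big|\le K$$
*for every recurrent word $\mathsf w$ and every $i=1,\dots,m$.*

*Proof.* Let $S=\{i\mid y_i\ne0\}$ and $q=g/\Lambda$. For $i\in S$, put $e_i^*=y_i/\|y_i\|$ and $v_i^*=\mathcal B_i^*e_i^*-q$. Then $\sum_{i\in S}p_iv_i^*=0$. Let $\mathcal L$ be the span of the $v_i^*$. Uniqueness has two consequences.

First, if $\sum_Sc_iv_i^*=0$ and $\sum_Sc_i=0$, then all $c_i$ vanish. Otherwise, replacing $y_i$ by $y_i+\varepsilon c_ie_i^*$ for $i\in S$ and small $\varepsilon>0$ gives another least multiplier.

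Second, $q+\mathcal L$ is disjoint from the weakly compact convex set
$$\mathcal E=\Big\{\sum_{j\notin S}\mathcal B_j^*z_j\ \Big|\ z_j\in\mathcal K_j,\ \sum_{j\notin S}\|z_j\|\le1\Big\}.$$
Indeed, a common point would give $\sum_{j\notin S}\mathcal B_j^*z_j=\sum_Sc_i\mathcal B_i^*e_i^*$ with $\sum_Sc_i=1$. The tuple with entries $y_i-\varepsilon c_ie_i^*$ on $S$ and $\varepsilon z_j$ off $S$ would then be another least multiplier. By separation, there is $h\perp\mathcal L$ with $\langle\nu-q,h\rangle\ge1$ for all $\nu\in\mathcal E$.

Fix a limit word $\omega$ and apply Proposition 3.5, including $h$ among the vectors whose Gram matrix passes to the limit. By Proposition 3.7 we may identify $v_i$ with $v_i^*$ for $i\in S$. By (2.2), $\langle v_j,h\rangle\ge1$ for $j\notin S$. All constants below are independent of $\omega$.

For a factor $\mathsf w$, put $Z=\sum_i|\mathsf w|_iv_i$, and let $\ell$ be the number of its letters outside $S$. Then $\ell\le\langle Z,h\rangle\le C\|Z\|$. The numbers $c_i=|\mathsf w|_i-p_i(|\mathsf w|-\ell)$, $i\in S$, have sum zero, and $\|\sum_Sc_iv_i\|\le\|Z\|+C\ell$. The first consequence of uniqueness therefore gives
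$$\max_i\big|\,|\mathsf w|_i-p_i|\mathsf w|\,\big|\le C\|Z\|.\tag{3.15}$$
It remains to bound $Z$.

By (3.6) and (3.15), there is $T_0$ such that every factor of length $T_0$ contains every letter of $S$. Hence (3.5) gives
$$\max_{j\in J}\xi_j(t)-\xi_i(t)\le C,\qquad i\in S,\ t\in\mathbb Z.$$
The sum $\sum_Sp_i\xi_i(t)$ does not depend on $t$. After subtracting one constant from all the $\xi_j$, we may assume that it is zero. Then
$$0\le\max_{j\in J}\xi_j(t)\le C,\qquad|\xi_i(t)|\le C\quad(i\in S).$$

Let $\mathsf w$ start at $t_0$, and put $Z_t=\sum_{t_0\le k<t}v_{\omega_k}$. By (3.5), $\langle v_j,Z_t\rangle=\xi_j(t_0)-\xi_j(t)$ for $j\in J$. Taking $j\in S$ and then $j=\omega_t$, we find
$$\|P_{\mathcal L}Z_t\|\le C,\qquad\langle v_{\omega_t},Z_t\rangle\le C .$$
We finish with Novikoff's perceptron argument [10]. The vector $Z_t^\perp=Z_t-P_{\mathcal L}Z_t$ changes only when $\omega_t\notin S$, and by the last display its squared norm then grows by at most $C$. Thus
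$$\|Z^\perp\|^2\le C\ell\le C\langle Z^\perp,h\rangle\le C\|Z^\perp\| .$$
Hence $\|Z\|\le C$, and (3.15) proves the theorem. □

## 4. Corollaries

When all limit words have the same irrational slope, the recurrent words can be listed.

**Corollary 4.1.** *Consider* (SFP) *under Assumption* 3.1 *and* (ND). *Suppose that one of the following holds.*

(i) *A multiplier exists and $\beta<6(1-\tau)$. The least multiplier $y$ is then unique, and we put $p=\|y_1\|/\Lambda$.*

(ii) *$\dim\mathcal H_2<\infty$ and* (3.8) *has only one solution. We then put $p=\|y_1\|$.*

*Then every recurrent word satisfies the inequality in* (3.7) *with this $p$. If $p$ is irrational, the recurrent words are exactly the factors of a Sturmian word of slope $p$, so exactly $T+1$ words of length $T$ are recurrent.*

*Proof.* In case (i), suppose that $y\ne y'$ are least multipliers. Their midpoint is also least. By the equality case of the triangle inequality, $y_i$ and $y_i'$ are nonnegative multiples of one unit vector $e_i$. Write $y_i'-y_i=c_ie_i$. Then $c_1=-c_2\ne0$, so $e_i\in\mathcal K_i$ and $e_1=\mathcal A^*e_2$. Hence $g=\Lambda e_1=\Lambda\mathcal A^*e_2$, contrary to (ND). Theorem 3.8 now shows that every limit word has slope $p$.

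In case (ii), the same conclusion is part of Theorem 3.6. The remaining assertions follow from (3.7) and the facts about words in Section 2. □

**Corollary 4.2.** *Under the hypotheses of Theorem* 3.8, *suppose that every $y_i$ is nonzero, and put $v_i^*=\mathcal B_i^*y_i/\|y_i\|-g/\Lambda$. Suppose also that*
$$\Big\langle v_i^*-v_j^*,\sum_kc_kv_k^*\Big\rangle\ne0\quad\text{for all }i\ne j\text{ and all nonzero }c\in\mathbb Z_{\ge0}^m.\tag{4.1}$$
*Then only $O(T^{m-1})$ of the $m^T$ words of length $T$ are recurrent.*

*Proof.* Every recurrent word of length $T$ is generated by (3.5), with $v_i=v_i^*$, from some $\xi(0)\in\mathbb R^m/\mathbb R(1,\dots,1)$. Each step compares the numbers $\xi_i(0)-\xi_j(0)$ with the inner products in (4.1), where $c$ is the vector of letter counts of the current prefix. By Theorem 3.8, these vectors lie in a fixed set of size $O(T)$. The comparisons therefore define $O(T)$ hyperplanes in dimension $m-1$, and their arrangement has $O(T^{m-1})$ faces.

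Given the face containing $\xi(0)$, the word is determined by the choices made at ties. By (4.1), each pair of letters ties at most once along a word. So each face yields at most $m^{m(m-1)/2}$ words. □

## 5. Examples

All three examples are instances of (SFP) in $\mathcal H_1=\mathbb R^2$. The first shows that neither (ND) nor the uniqueness assumption in Theorem 3.8 can be dropped.

**Example 5.1.** Let $(\omega_n)_{n\ge0}$ be any sequence over $\{1,2\}$. Take any parameters satisfying (A3), and let $\mathcal F\equiv(2,0)$.

First run the iteration with the closed unit disk as the only constraint, starting from $x^0=(\sqrt2,\sqrt2)$. Write $f_n=x^n/\|x^n\|=(\cos\varphi_n,\sin\varphi_n)$. Suppose that $\|x^n\|>1$ and $0<\varphi_n\le\pi/4$. Then $u^n$ lies on the ray through $x^n$, and $\|u^n\|>1$ because $\gamma_n<1$. As $2\cos\varphi_n>1$, Step 3 gives $\langle x^{n+1},f_n\rangle>1$ and $0<\varphi_{n+1}<\varphi_n$. By induction these properties hold for all $n$.

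Now let $\mathcal A=I$, $\mathcal C=\mathcal D_1$ and $\mathcal Q=\mathcal D_2$, where
$$\mathcal D_i=\{x\mid x_1\le1,\ \langle x,f_k\rangle\le1\text{ for all }k\text{ with }\omega_k=i\}.$$
Both sets contain the disk. The projection of $x^n$ onto $\mathcal D_{\omega_n}$ is $f_n$. The other set contains $(1+\varepsilon)f_n$ for some $\varepsilon>0$, so it is strictly nearer to $x^n$. Hence Algorithm 3.2 reproduces $\{x^n\}$, and $i_n=\omega_n$ for every $n$, without ties. Here $x^*=g=(1,0)$, and $(tg,(1-t)g)$ is a least multiplier for every $t\in[0,1]$.

The next example shows that the constant $6$ in Theorem 3.8 is optimal for each $\tau$.

**Example 5.2.** Let $\beta>6(1-\tau)$ and $\alpha_n=1/(\beta n+2)$. Choose $\varepsilon>0$ with $1-\tau+\varepsilon<\beta/6$. Let $\mathcal C$ be the closed unit disk, $\mathcal Ax=2x_1$, $\mathcal Q=(-\infty,2]$, and
$$\mathcal Fx=(1+\varepsilon,0)+\tau\big(x-(1,0)\big).$$
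Then $x^*=(1,0)$ and $g=(\varepsilon,0)$. The only least multiplier is $y_1=0$, $y_2=\varepsilon/2$, so the conclusion of Theorem 3.8 would give the letter $2$ frequency one. We show that if $x_2^0>0$, this letter occurs only finitely often.

The first coordinate of $\nu^n$ is at least $1-o(1)$. Taking first coordinates in (3.1) and (3.3), and letting $T\to\infty$, gives $s_n\le(\varepsilon+o(1))\alpha_n$. In particular, $\Xi_n=O(n^{-1/3})$. The second coordinate of $x^n$ stays positive and satisfies
$$x_2^{n+1}\ge\big(1-(1-\tau+\varepsilon+o(1))\alpha_n\big)x_2^n .$$
Hence $x_2^n\ge n^{-(1-\tau+\varepsilon)/\beta-o(1)}$, and $(x_2^n)^2/\Xi_n\to\infty$. If $i_n=2$ and $n$ is large, then $x_1^n>1$, and so $\Xi_n\ge\|x^n\|-1\ge(x_2^n)^2/3$. This is a contradiction.

The last example shows the role of the safeguard $a$.

**Example 5.3.** Let $\mathcal C=\{x\mid x_1\le0\}$, $\mathcal Ax=x_2$, $\mathcal Q=(-\infty,0]$ and $\mathcal F\equiv(1,\phi)$, where $\phi$ is the golden ratio. Take $\rho=0.9$ and $\alpha_n=1/(n+2)$. For every $a>0$ and every $x^0$, Corollary 4.1 applies with $p=\phi^{-2}$. The recurrent words are therefore the factors of the Fibonacci word.

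For $a=0$, start from $x^0=\rho^{-1}(2,(2-\rho)\phi)$. Then $\gamma_n=\rho$. Since $(2-\rho)\phi<2$, direct substitution shows that $(n+1)x^n$ alternates between $x^0$ and $\rho^{-1}(2-\rho,2\phi)$. The selection sequence is $1212\dots$.

## 6. An application to discrete optimal control problems

In [11, Section 6], a minimum-energy control problem is reduced to
$$\text{minimize }\|\mathbf u\|\quad\text{subject to}\quad\mathbf u\in\mathcal C,\quad\mathcal A\mathbf u\in\mathcal Q,$$
where $\mathcal C$ is the set of admissible controls and $\mathcal A\mathbf u$ is the terminal state. The algorithm is run with $\mathcal F=0$, so $g=-\mathbf u^*$.

Suppose that the problem is feasible, and that the zero control is admissible but misses the target. Then $\langle g,0-\mathbf u^*\rangle>0$, so (A2) and (ND) hold. Under (A3), Theorem 3.6 thus governs the interleaving of control corrections (letter $1$) and terminal-state corrections (letter $2$), for all closed convex control and target sets.

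For a scalar state and box constraints, the slope is explicit. Let
$$\mathcal A\mathbf u=\sum_kc_ku_k\ \ (c_k>0),\qquad\mathcal C=[-\bar u,\bar u]^{\mathcal N},\qquad\mathcal Q=[z_-,z_+],\qquad0<z_-<\bar u\sum_kc_k .$$
Let the terminal costate $\psi>0$ solve $\sum_kc_k\min\{\bar u,\psi c_k\}=z_-$. The optimal control is $u_k^*=\min\{\bar u,\psi c_k\}$, as certified by the multiplier $y_1=\psi c-\mathbf u^*$, $y_2=-\psi$.

At least one $u_k^*$ lies in $(0,\bar u)$. That coordinate of (3.8) forces $y_2=-y_0\psi$, and then $y_1=y_0(\psi c-\mathbf u^*)$. Hence (3.8) has only one solution, and Corollary 4.1(ii) applies with
$$\frac p{1-p}=\Big(\sum_k\max\{c_k-\bar u/\psi,0\}^2\Big)^{1/2}.$$
For each $T$, every sufficiently late window of $T$ steps contains $pT$ control corrections, up to an error of at most $1$. When $p>0$, the right-hand side is strictly increasing in $\psi$. In that case, given $c$ and $\bar u$, the sequence of selected indices alone determines the costate and the optimal control.

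## 7. Conclusion

Under Assumption 3.1, every limit word of the selective viscosity algorithm obeys a herding recursion without drift. For two constraints satisfying (ND), each limit word is within one letter of a fixed proportion on every window, and it is Sturmian when that proportion is irrational. For any number of constraints, the deviation is bounded when there is a unique least multiplier and $\beta<6(1-\tau)$.

These results are asymptotic: we have not bounded the index after which all windows of a given length are recurrent. We have also not decided the borderline case $\beta=6(1-\tau)$, nor which limit words occur for rational slopes.
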